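# Interacting Mesoscopic Capacitors: A Nonperturbative Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-frequency admittance of a mesoscopic capacitor is studied with no approximation for the electron interaction. The cavity has finitely many levels and an arbitrary charge-conserving interaction. It is attached, by a contact of finite extent, to a noninteracting one-channel lead with linear dispersion, at zero temperature. We prove that for every such cavity and almost every voltage the charge relaxation resistance equals $h/2e^2$, the zero-frequency limit being taken nontangentially from the upper half plane. At the same voltages an electron at the Fermi energy is reflected elastically. Its phase obeys the Friedel sum rule, and the derivative of that phase gives the electrochemical capacitance. Corresponding formulas are proved for several separately conserved channels. No Fermi-liquid hypothesis is made.

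---

A capacitor that is charged through a quantum point contact lags behind the applied voltage. At low frequency its admittance is that of an *electrochemical capacitance* $C_\mu$ in series with a *charge relaxation resistance* $R_q$:
$$g(\omega)=-i\omega C_\mu+\omega^2R_qC_\mu^2+\cdots .\tag{1}$$
Büttiker, Thomas and Prêtre [1] expressed both quantities through the scattering matrix, treating screening self-consistently. For one open channel they found $R_q=h/2e^2$, whatever the transparency of the contact. This value was later observed [2].

In the same approximation $C_\mu$ is a function of the time delay and varies from sample to sample. Gopar, Mello and Büttiker [3] obtained its distribution for a chaotic cavity with one channel, and the distribution of time delays for any number of channels followed [4]. One channel, however, is also the case in which the self-consistent treatment is least controlled, because of Coulomb blockade.

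The value $h/2e^2$ has since been recovered in the Hartree–Fock approximation [5], in expansions about weak and strong transmission, and by Monte Carlo simulation [6]. Its general explanation [7] assumes that the system is a local Fermi liquid obeying the Friedel sum rule. The value of $R_q$ is then a form of the Korringa–Shiba relation. Both identities were derived for the Anderson model to all orders of perturbation theory [8]. The closest rigorous results in the literature concern a two-level system coupled linearly to bosons. For that model Newman and Spohn studied the Shiba relation through a ferromagnetic Ising chain [9], and Hasler, Hinrichs and Siebert showed that a bounded susceptibility yields a ground state [10]. Our compactness argument is modelled on Refs. [10,11].

The purpose of this letter is to prove these Fermi-liquid identities, at almost every voltage, for a cavity with any finite number of levels and any interaction. We use no small parameter, integrability or positivity of a path integral.

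We set $\hbar=e=v_F=1$, so that $h/2e^2=\pi$. The lead is unfolded into $n$ right-moving fermion fields $\psi_a(x)$, incoming for $x<0$ and outgoing for $x>0$. Negative energies are filled, and $H_0\ge0$ is the normal-ordered kinetic energy. We write $\psi_a^\dagger(v)=\int v\,\psi_a^\dagger$. The cavity has finitely many orbitals, each assigned to a channel. Its Fock space is $\mathcal D$, and $N_a$ counts its electrons of type $a$.

The contact lies in $\Lambda=(-\ell,\ell)$. Levels, tunnelling and interactions are collected in a self-adjoint polynomial $W$ in the cavity operators and in $\psi_a(v),\psi_a^\dagger(v)$, with $v\in C_c^\infty(\Lambda)$. We require $W$ to be *neutral*: each monomial creates as many electrons of each type as it destroys. For $n=1$ this is just charge conservation. The cavity of Ref. [3], with its charging energy kept exactly, corresponds to
$$W=\sum_\lambda E_\lambda d_\lambda^\dagger d_\lambda+\frac{N^2}{2C_e}+\sum_\lambda\big(\gamma_\lambda d_\lambda^\dagger\psi(v)+\text{h.c.}\big).\tag{2}$$

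The voltages $V\in\mathbb R^n$ couple to the charges on the capacitor, contact included:
$$H(V)=H_0+W-V\cdot Q,\qquad Q_a=N_a+\int_\Lambda{:}\psi_a^\dagger\psi_a{:}\,dx .\tag{3}$$
The sum is taken in the sense of quadratic forms. We fix the total charge of each type, relative to the Fermi sea, to be zero. Any other value merely shifts $N_a$ by a constant.

The energy $\mathcal E(V)=\inf\operatorname{spec}H(V)$ is concave. We call $V$ *regular* if there are $q\in\mathbb R^n$ and $K<\infty$ with
$$\mathcal E(V+\delta)\ge\mathcal E(V)-q\cdot\delta-K|\delta|^2\qquad\text{for all }\delta\in\mathbb R^n.\tag{4}$$
Then $q=-\nabla\mathcal E(V)$ is the mean charge, and (4) says that the static capacitance is finite.

Because of the orthogonality catastrophe [12], $H(V)$ need not have a ground-state vector. By a *zero-temperature state* we mean a sequence of unit vectors $\Psi_j$ whose energies tend to $\mathcal E(V)$ and along which the limits $j\to\infty$ below exist. At a regular $V$, every minimizing sequence has such a subsequence (Lemma 3).

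For $s\in\mathbb R^n$, put $f=s\cdot(Q-q)$ and
$$F(t)=\lim_j\langle\Psi_j,f\,e^{-t(H-\mathcal E)}f\,\Psi_j\rangle=\int e^{-t\omega}\mu(d\omega),\qquad t>0.\tag{5}$$
The admittance is given by the Kubo formula
$$g(z)=-iz\int\frac{2\omega\,\mu(d\omega)}{\omega^2-z^2},\qquad \operatorname{Im}z>0,\tag{6}$$
where $s=(1,\dots,1)$ if all channels are driven together.

The elastic reflection amplitude $S_a$ at the Fermi energy is defined by the correlation between distant incoming and outgoing electrons:
$$\lim_{R\to\infty}\lim_j\langle\Psi_j,\psi_a^\dagger(v_R)\psi_a(v'_R)\Psi_j\rangle=S_a\,\langle\psi_a^\dagger(v)\psi_a(v')\rangle_0 .\tag{7}$$
Here $v\in C_c^\infty(-\infty,0)$ and $v'\in C_c^\infty(0,\infty)$ are arbitrary, $v_R(x)=R^{-1/2}v(x/R)$, and $\langle\cdot\rangle_0$ refers to the Fermi sea. Our main result is the following.

***Theorem.*** *Let $W$ be any neutral polynomial as above.*

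*(i) Almost every $V$ is regular. At every regular $V$, in every zero-temperature state,*
$$S_a=e^{2\pi iq_a}.$$

*(ii) For almost every $V$, the matrix $C=-\nabla^2\mathcal E(V)$ exists and is positive definite. In every zero-temperature state, for every $s\neq0$,*
$$\lim_{t\to\infty}t^2F(t)=|Cs|^2,\qquad g(z)=-iz\,(s\cdot Cs)+\pi z^2|Cs|^2+o(z^2),\tag{8}$$
*as $z\to0$ in any sector $\varepsilon\le\arg z\le\pi-\varepsilon$.*

*In particular, for one channel and almost every $V$, with $S=e^{i\theta}$ and $\theta=2\pi q$,*
$$C_\mu=\frac1{2\pi}\frac{d\theta}{dV},\qquad R_q=\frac h{2e^2}.$$

The first of these formulas is the exact counterpart of the time-delay relation used in Ref. [3], with $\theta$ now the phase of the interacting system. Some exceptional set of voltages is unavoidable, since the charge jumps when a decoupled level crosses the Fermi energy.

We now derive the theorem. We first cancel the scattering phase by a potential in the outgoing lead. Condition (4) then implies that every excitation of sufficiently low energy must contain a soft density wave, and this determines the decay of $F$. A last argument deals with degenerate ground states. The letter $c$ denotes constants that may change from line to line.

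We use the boson–fermion correspondence [13] in the following form. The sector of zero lead charge is the Fock space $\mathcal F$ of bosons $b_a(k)$, $k>0$. There $H_0$ equals $H_b=\sum_a\int k\,b_a^\dagger b_a\,dk$, and the smeared density $\sum_a\int U_a{:}\psi_a^\dagger\psi_a{:}$ equals
$$J(U)=\sum_aJ_a(U_a)=\frac1{2\pi}\sum_a\int_0^\infty\!\sqrt k\,\big[\hat U_a(k)b_a^\dagger(k)+\text{h.c.}\big]dk,\qquad \hat U(k)=\int Ue^{-ikx}dx .$$
The smeared density generates the gauge transformation $v\mapsto e^{iU_a}v$.

Fix a real $\sigma\in C_c^\infty(\Lambda)$ with $\int\sigma=1$. For $m\in\mathbb Z^n$, the gauge transformation with phases $2\pi m_a\int^x\sigma$ is unitarily implemented and identifies the sector of lead charge $m$ with $\mathcal F$. In that sector the smeared density becomes $J(U)+m\cdot\int U\sigma$, and $H_0$ becomes $H_b+2\pi J(m\sigma)+\pi|m|^2\|\sigma\|^2$.

Taking $m=-N$, our Hilbert space is $\mathcal D\otimes\mathcal F$, and
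$$Q_a=J_a(1_\Lambda),\qquad H=H_b-J(2\pi N\sigma+V1_\Lambda)+W+\pi|N|^2\|\sigma\|^2 .$$
Write $(\cdot,\cdot)$ for the $L^2$ product of test functions. For real $\eta$, either Schwartz or Lipschitz with compact support,
$$e^{iJ(\eta)}H_be^{-iJ(\eta)}=H_b-J(\eta')+\frac{\|\eta'\|^2}{4\pi},\qquad e^{iJ(\eta)}J(U)e^{-iJ(\eta)}=J(U)-\frac{(\eta',U)}{2\pi}.\tag{9}$$
In a neutral polynomial, the same conjugation replaces each $v$ of channel $a$ by $\exp[i(\eta_a-\int\eta_a\sigma)]\,v$. Also
$$|\langle\Psi,J(U)\Psi\rangle|\le\|U\|\,\|\Psi\|\,\|H_b^{1/2}\Psi\| .\tag{10}$$

Thus all our Hamiltonians have the form domain of $H_b$, and $\mathcal E(V)\ge-c(1+|V|^2)$. By Alexandrov's theorem [14], a finite concave function has a second-order Taylor expansion almost everywhere. Together these facts show that almost every $V$ is regular. We measure forms by the norm
$$|A|_*=\|(H_b+1)^{-1/2}A(H_b+1)^{-1/2}\|.$$

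Call $A$ *local* if it is a neutral polynomial with test functions in $C_c^\infty(\mathbb R)$, plus a field $J(U)$. Here $U$ is piecewise smooth with compact support and may depend on $N$. Then
$$[b_a(k),A]=\sqrt k\,A_a(k),\qquad \|A_a(k)\|\le\frac c{1+k},\qquad\|\partial_kA_a(k)\|\le c .\tag{11}$$
For a field, $A_a(k)=\hat U_a(k)/2\pi$. For a polynomial, use $b_a(k)=k^{-1/2}J_a(e^{-ikx})$ and the fact that constant phases act trivially. This gives $A_a(k)=[J_a((e^{-ikx}-1)/k),A]$, where the commutator denotes the infinitesimal gauge action. In both cases $A_a(0)=-i[J_a(x),A]$.

Fix a regular $V$. A real smooth function $w$ with compact support in $(\ell,\infty)$ will be called *downstream*. Choose downstream $w_j$, supported in $(j,\infty)$, with $\int w_j=\int w$ and $\|w_j\|\to0$. Put $\eta_j=\int_{-\infty}^x(w_j-w)$. Since $\eta_j$ vanishes on $\Lambda$,
$$e^{iJ(\eta_j)}He^{-iJ(\eta_j)}=H+J(w-w_j)+\frac{\|w-w_j\|^2}{4\pi}\ \longrightarrow\ H+J(w)+\frac{\|w\|^2}{4\pi}\tag{12}$$
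in the norm $|\cdot|_*$. The limit therefore has spectral infimum $\mathcal E$. This holds at all voltages and for all downstream $w$.

We take $w=2\pi q\varphi$, where $\varphi$ is downstream and $\int\varphi=1$, and define
$$L=H+J(w)+\frac{\|w\|^2}{4\pi}-\mathcal E\ \ge0 .$$
Let $G=\ker L$, with projection $P$. By (9), different choices of $\varphi$ give unitarily equivalent pairs $(L,Q)$.

A gauge transformation replaces $1_\Lambda$ in $L$ by the smooth function $2\ell\sigma$, after which the operator domain is that of $H_b$. Hence $J(\eta)$ maps the domain of $L$ into the form domain whenever $\eta$ is Lipschitz with compact support.

The operator $L-H_b$ is local. Denote its commutators (11) by $\sqrt k\,B_a(k)$, and put $B_a=B_a(0)$. This is a bounded self-adjoint neutral polynomial. It preserves the form domain, since its commutator with $H_0$ is bounded. Differentiating the gauge action on $L$ gives the pull-through formula
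$$(L+k)\,b_a(k)\Psi=b_a(k)L\Psi-\sqrt k\,B_a(k)\Psi\qquad\text{for a.e. }k,\tag{13}$$
valid when $L\Psi$ lies in the form domain.

Call a symmetric form $A$ *tame*, with constant $K_A$, if $L+\lambda A\ge-K_A\lambda^2$ for all real $\lambda$. Real linear combinations of tame forms are tame. Taking $\lambda=\pm\sqrt\kappa$, and then $\kappa=1/\min(t,r)$, gives
$$\|(L+\kappa)^{-1/2}A(L+\kappa)^{-1/2}\|\le c\kappa^{-1/2},\qquad\|e^{-tL}Ae^{-rL}\|\le c\min(t,r)^{-1/2}\tag{14}$$
for all $\kappa,t,r>0$.

Now test the defining inequality on $u+\lambda\Phi$, with $u\in G$. The first two orders in $\lambda$ give $\langle u,Au\rangle=0$ and $|\langle\Phi,Au\rangle|^2\le K_A\|u\|^2\langle\Phi,L\Phi\rangle$. Therefore
$$PAP=0,\qquad AP=L^{1/2}\xi_A,\qquad \xi_A:G\to G^\perp,\qquad\|\xi_A\|^2\le K_A .\tag{15}$$

***Lemma 1.*** *The forms $f_a=Q_a-q_a$ and $B_a$ are tame. For downstream $\zeta$, the form $\tilde J_a(\zeta)=J_a(\zeta)+(w_a,\zeta)/2\pi$ is tame with constant $\|\zeta\|^2/4\pi$.*

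*Proof.* For $f_a$, combine (4) with (12). For $\tilde J_a(\zeta)$, apply (12) with $w_a$ replaced by $w_a+\lambda\zeta$.

Next take $\zeta$ supported to the right of $\varphi$, with $\int\zeta=2\ell$. Let $D_a=J_a(\eta)$, where $\eta=\int_{-\infty}^x(1_\Lambda-\zeta)$. Then $\eta'$ equals one on $\Lambda$ and zero on the support of $w$. The contribution of $J(w)$ to $B_a$ is $\int w_a/2\pi=q_a$, so $-i[D_a,L-H_b]=B_a-q_a$. Hence
$$e^{i\lambda D_a}Le^{-i\lambda D_a}=L-\lambda\big(f_a+B_a-J_a(\zeta)\big)+O(\lambda^2),\tag{16}$$
with a remainder of operator norm at most $c\lambda^2$ for all $\lambda$. The left side is nonnegative, so the bracket is tame. Since $f_a$ and $J_a(\zeta)=\tilde J_a(\zeta)$ are tame, so is $B_a$. ∎

We next separate the *soft* bosons, $k<\kappa$, from the others. Let $\Pi_\kappa$ project on their vacuum, and let $H_b^<$ be their energy. For a vector $\Psi$, let $\rho^\kappa[\Psi]$ be the density matrix obtained by tracing out the soft bosons and replacing them by the vacuum.

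Let $A^\kappa$ be the partial expectation of $A$ in the soft vacuum, extended by the identity on the soft modes. Then $\operatorname{Tr}\rho^\kappa[\Psi]A=\langle\Psi,A^\kappa\Psi\rangle$. For local $A$,
$$|A-A^\kappa|_*\le c\sqrt\kappa .\tag{17}$$

For a field, (17) follows as (10) does. For a self-adjoint polynomial, add a second copy $b'$ of the soft modes, in its vacuum, and set
$$\Psi_\alpha=\exp\Big[\alpha\sum_a\int_0^\kappa(b_a'^\dagger b_a-b_a^\dagger b_a')\,dk\Big]\Psi .$$
At $\alpha=\pi/2$ the two copies are exchanged, so $\langle\Psi_\alpha,A\Psi_\alpha\rangle$ interpolates between the expectations of $A$ and $A^\kappa$. By (11) and $\|b'_a(k)\Psi_\alpha\|\le\|b_a(k)\Psi\|$, its derivative is bounded by
$$c\|\Psi\|\sum_a\int_0^\kappa\sqrt k\,\|b_a(k)\Psi\|\,dk\le c\sqrt\kappa\,\|\Psi\|\,\|H_b^{1/2}\Psi\| .$$
This proves (17) on vectors with finitely many bosons, and hence by density.

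***Lemma 2.*** *Let $\Psi_j$ be unit vectors with $L$-spectral support in $[0,E_j]$, where $0<E_j\to0$. Put $\kappa_j=2E_j$ and $\rho_j=\rho^{\kappa_j}[\Psi_j]$. Then $\operatorname{Tr}\rho_jL$ and $\langle\Psi_j,H_b^<\Psi_j\rangle$ tend to zero, and a subsequence of $\rho_j$ converges in trace norm to a density matrix on $G$. Moreover, $0<\dim G<\infty$ and*
$$\lim_{E\to0}\|\Pi_{2E}\,1_{(0,E]}(L)\|=0 .\tag{18}$$

*Proof.* By (17),
$$\langle\Psi_j,L\Psi_j\rangle=\operatorname{Tr}\rho_jL+\langle\Psi_j,H_b^<\Psi_j\rangle+O(\sqrt{\kappa_j}).$$
The first two terms on the right are nonnegative, so both tend to zero.

Let $\Psi$ be a unit vector with spectral support in $[0,E]$, $E\le\frac12$. For $k>2E$, iteration of (13) gives
$$b_a(k)\Psi=-\sqrt k\sum_{m\ge0}(L+k)^{-m-1}B_a(k)L^m\Psi ,$$
the remainder after $m$ steps being $O(2^{-m})$ in $L^2(k\,dk)$. For $k\le1$, Lemma 1, (14) and $\|B_a(k)-B_a\|\le ck$ imply
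$$\|(L+k)^{-1}B_a(k)L^m\Psi\|\le ck^{-1/2}E^m.$$
For $k\ge1$ we use (11). Altogether,
$$\|b_a(k)\Psi\|\le c(1+k)^{-3/2},\qquad k>2E .\tag{19}$$
The series also bounds the $k$-derivative on every interval $[k_0,1/k_0]$, uniformly for $2E<k_0$.

Given $\varepsilon>0$, divide such an interval into small pieces. Let $\Sigma$ be the finite-rank projection on one-boson functions that are constant on each piece and zero outside the interval. Take $k_0$ and the pieces small enough. The two bounds then show that $1_{k>\kappa_j}b(k)\Psi_j$ differs from its $\Sigma$-projection by at most $\varepsilon$ in squared $L^2$ norm, for all large $j$.

This quantity is the mean number of bosons in $\rho_j$ outside the range of $\Sigma$. By (19), the total mean number is at most $c$. So $\rho_j$ has weight at least $1-2\varepsilon$ in the space of states with at most $c/\varepsilon$ bosons, all in the range of $\Sigma$. That space is finite-dimensional, because $\mathcal D$ is. This proves compactness in trace norm. Every limit has $\operatorname{Tr}\rho L=0$, and so $G\ne\{0\}$.

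With $E=0$, the same argument shows that the unit ball of $G$ is compact. Thus $\dim G<\infty$.

Finally, let the $\Psi_j$ be orthogonal to $G$. The rank-one operator built from $\Pi_{\kappa_j}\Psi_j$ is bounded above by $\rho_j$, so these vectors form a precompact sequence. They converge weakly to zero, since $\Pi_{\kappa_j}\to1$ and $1_{(0,E_j]}(L)\to0$ strongly. Hence they converge to zero in norm, which is (18). ∎

For fixed $W$ and $\varphi$, the constants in this proof depend only on bounds for $K$ and $|V|$. The unit ground vectors belonging to all such $V$ therefore lie in one compact set. We shall need this at the end.

***Lemma 3.*** *Every minimizing sequence of $H(V)$ has a subsequence for which, with some density matrix $\rho$ on $G$,*
$$F(t)=\operatorname{Tr}\rho\,fe^{-tL}f,\qquad\lim_j\langle\Psi_j,\psi_a^\dagger(v)\psi_a(v')\Psi_j\rangle=e^{2\pi iq_a}\operatorname{Tr}\rho\,\psi_a^\dagger(v)\psi_a(v').$$
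*Here $s$ and $t>0$ are arbitrary, $v$ is supported in $x<0$, and $v'$ is supported to the right of $\varphi$.*

*Proof.* The form $T=fe^{-tL}f$ depends continuously on $f$ and $L$ in the norm $|\cdot|_*$. This follows from the resolvent identity and the Cauchy formula for $e^{-tL}$.

Apply $e^{iJ(\eta_j)}$, from (12), to $\Psi_j$. This leaves $f$ unchanged and turns $H-\mathcal E$ into $L+o(1)$. It also produces the factor $e^{2\pi iq_a}$, since $\eta_j=-2\pi q$ on the support of $v'$ for large $j$. The new sequence is minimizing for $L$. Up to an error that vanishes in form norm, we may project it on $[0,E_j]$, with $E_j\to0$ slowly. Lemma 2 now supplies $\rho$, and (17) gives the second formula.

For the first, take $\kappa=\kappa_j$. By (17) we may replace $f$ by $f^\kappa$ and $L$ by $L^\kappa+H_b^<$. This replaces $T$ by
$$T'=T_>\otimes e^{-tH_b^<},\qquad 0\le T_>=f^\kappa e^{-tL^\kappa}f^\kappa\le c(L^\kappa+1).$$
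Hence
$$|\langle\Psi_j,T'\Psi_j\rangle-\operatorname{Tr}\rho_jT'|\le c\big(\operatorname{Tr}\rho_jL+t\langle\Psi_j,H_b^<\Psi_j\rangle\big)\to0 .$$
Since $\operatorname{Tr}\rho_jL\to0$, we may compress $T$ by $1_{[0,1]}(L)$ with vanishing error. The compression is bounded, so $\operatorname{Tr}\rho_jT\to\operatorname{Tr}\rho T$. ∎

Part (i) of the theorem follows. Indeed, $\rho$ is a density matrix in the original fermionic Fock space. As $R\to\infty$, the functions $v_R$ and $v_R'$ tend weakly to zero, so the corresponding particle and hole annihilators tend strongly to zero. The normal-ordered part of $\psi_a^\dagger(v_R)\psi_a(v_R')$ thus has vanishing expectation in the limit. What remains is the Fermi-sea expectation, which does not depend on $R$.

We turn to the admittance. Write $\xi_a=\xi_{f_a}$ and define self-adjoint operators on $G$ by
$$\hat C_{aa'}=\xi_a^*\xi_{a'}+\xi_{a'}^*\xi_a .$$

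***Lemma 4.*** *For $u\in G$,*
$$\lim_{t\to\infty}t^2\langle u,fe^{-tL}fu\rangle=\sum_a\Big\|\sum_{a'}\hat C_{aa'}s_{a'}u\Big\|^2 .$$
*Also $\langle u,(s\cdot\hat Cs)u\rangle>0$ if $u$ and $s$ are nonzero.*

*Proof.* Let $A$ be $f$ or one of the $B_a$, and put $\Phi_t=e^{-tL}Au$. By (15), $\Phi_t\perp G$ and $\|\Phi_t\|\le ct^{-1/2}$. Fix a large $M$ and put $\kappa=M/t$. Constants below may depend on $M$.

The projection $1-\Pi_\kappa$ is bounded by the number of soft bosons. In $\Pi_\kappa\Phi_t$, split the spectrum of $L$ at $\kappa/2$ and use (18) for the lower part. As $t\to\infty$ this gives
$$(1-o(1))\|\Phi_t\|\le\Big(\sum_a\int_0^\kappa\|b_a(k)\Phi_t\|^2dk\Big)^{1/2}+e^{-M/4}\|\Phi_{t/2}\| .\tag{20}$$
By iteration, if the first term on the right is $O(t^{-\gamma})$ with $\gamma\le1$, then so is $\|\Phi_t\|$.

From (11), (13) and Duhamel's formula, $b_a(k)\Phi_t=\sqrt k\,e^{-tk}Z_a(k,t)$, where
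$$Z_a=e^{-tL}A_a(k)u-\int_0^\infty\! e^{-rk}e^{-tL}Ae^{-rL}B_a(k)u\,dr-\int_0^t\!e^{rk}e^{-(t-r)L}B_a(k)e^{-rL}Au\,dr .\tag{21}$$
For $A=f$, one first smooths $1_\Lambda$ and then passes to the limit using (10).

For $k\le\kappa$, replacing $B_a(k)$ by $B_a$ changes (21) by $O(t^{-1/2})$. In the last integral the change is at most $ck\int_0^tr^{-1/2}dr$. In the first it equals $e^{-tL}A\Xi$, with $\Xi=(L+k)^{-1}(B_a(k)-B_a)u$. By (14) its norm is at most $c\|(L+\kappa)^{1/2}\Xi\|\le c\sqrt\kappa$.

Make this replacement, and suppose that $\|e^{-rL}AP\|\le cr^{-\gamma}$ for $r\ge1$ and all the above $A$, where $\frac12\le\gamma<1$. By (14) and the boundedness of $B_a$, both integrands are then bounded by
$$cr^{-1/2}\quad(r\le1),\qquad cr^{-1/2-\gamma}\quad(1\le r\le t/2).$$
The parts $r>t/2$ together contribute at most
$$ct^{-1/2}\int_{t/2}^\infty r^{-\gamma}e^{-rk}dr+ct^{1/2-\gamma}\le ct^{-1/2}k^{\gamma-1}.$$
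The norm of this tail in $L^2((0,\kappa),k\,dk)$ is $O(t^{-1/2-\gamma})$.

We may start with $\gamma=\frac12$. The first term on the right of (20) is then $O(t^{-1}\log t)$. Since $G$ is finite-dimensional, the hypothesis follows with $\gamma=\frac34$.

With this value the tail is $o(1/t)$, and the remaining integrands have an integrable majorant. Since $e^{-tL}\to P$ strongly, dominated convergence gives
$$t^2\int_0^\kappa\big\|b_a(k)\Phi_t-\sqrt k\,e^{-tk}X_au\big\|^2dk\to0,\qquad X_a=PA_a(0)P-\xi_A^*\xi_{B_a}-\xi_{B_a}^*\xi_A .\tag{22}$$

Put $y=(\sum_a\|X_au\|^2)^{1/2}$. By (20) and (22), $t\|\Phi_t\|$ is bounded, and its upper limit $Y$ satisfies $Y\le y/2+2e^{-M/4}Y$. Letting $M\to\infty$ gives $Y\le y/2$.

For the opposite bound, set
$$\Theta=\sum_a\int_0^\kappa\sqrt k\,e^{-tk}\,b_a^\dagger(k)X_au\,dk,\qquad\nu=\int_0^\kappa ke^{-2tk}dk .$$
By (19), vectors in $G$ contain $O(\kappa)$ soft bosons, so the commutation relations give $\|\Theta\|^2=\nu(y^2+o(1))$. By (22), $\langle\Theta,\Phi_t\rangle=\nu(y^2+o(1))$. Moreover $4t^2\nu\to1$ as $M\to\infty$. The Cauchy–Schwarz inequality therefore yields $t\|\Phi_t\|\to y/2$, that is,
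$$t^2\langle u,Ae^{-tL}Au\rangle\to y^2.$$

It remains to identify $X_a$ for $A=f$. The first-order term of (16), applied to $G$, gives
$$\xi_{B_a}=-\xi_a+\xi_{J_a(\zeta)}+iL^{1/2}D_aP .$$
The last term contributes
$$i\xi_f^*L^{1/2}D_aP+\text{h.c.}=iP[f,D_a]P=\frac{s_a\ell}\pi P\tag{23}$$
to $\xi_f^*\xi_{B_a}+\text{h.c.}$, and this cancels $PA_a(0)P$ in (22). The middle term is $O(\|\zeta\|)$ by Lemma 1. We may spread $\zeta$ out so that $\|\zeta\|\to0$, while $X_a$ does not depend on $\zeta$. Hence
$$X_a=\xi_f^*\xi_a+\xi_a^*\xi_f=\sum_{a'}\hat C_{aa'}s_{a'}.$$

Finally, $\langle u,(s\cdot\hat Cs)u\rangle=2\|\xi_fu\|^2$. By (23), this can vanish only if $u=0$ or $s=0$. ∎

So far $V$ has been any regular voltage. If $G$ is degenerate, different ground states might have different capacitances. We now show that this happens only on a null set.

***Lemma 5.*** *For almost every $V$, $\hat C_{aa'}=C_{aa'}P$.*

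*Proof.* For integers $K$ and $d$, let $\mathcal S_{K,d}$ be the set of $V$ that satisfy $|V|\le K$, obey (4) with constant $K$, and have $\dim G=d$. Almost every $V$ belongs to one of these sets, is a point of outer density one of that set [14], and is a point of second-order differentiability of $\mathcal E$.

Fix such a $V$ and a unit vector $s$. There are $V_j=V+\delta_js_j$ in the same set, with $\delta_j\downarrow0$, $|s_j|=1$ and $s_j\to s$. Denote their mean charges by $q_j$ and their operators $L$ by $L_j$.

Concavity and (4) give $(q_j-q)\cdot\delta\le K|V_j-V+\delta|^2$ for every $\delta$. Thus $p_j=(q_j-q)/\delta_j$ satisfies $|p_j|\le4K$, and we may assume $p_j\to p$. Direct subtraction gives
$$L_j=L-\delta_jA_j+\delta_j^2\gamma_j,\qquad A_j=s_j\cdot(Q-q)-2\pi\,p_j\cdot\tilde J(\varphi),$$
where
$$\gamma_j=\frac{\mathcal E(V)-\mathcal E(V_j)-\delta_js_j\cdot q}{\delta_j^2}+\pi|p_j|^2\|\varphi\|^2\ \longrightarrow\ \gamma=\tfrac12s\cdot Cs+\pi|p|^2\|\varphi\|^2 .$$
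The $A_j$ are tame with a common constant and converge to $A=f-2\pi p\cdot\tilde J(\varphi)$.

If $u_j\in\ker L_j$ is a unit vector, then
$$Lu_j=\delta_jA_ju_j-\delta_j^2\gamma_ju_j\tag{24}$$
in the form sense. Since $\delta_jA_j\le\frac12L+c\delta_j^2$, the vectors $z_j=L^{1/2}u_j/\delta_j$ are bounded.

By the compactness noted after Lemma 2, orthonormal bases of $\ker L_j$ converge along a subsequence. The bound on $z_j$ shows that the limits lie in $G$ and that the convergence holds in form norm. All the kernels have dimension $d$, so the limits span $G$.

Let $u_j\to u$ be one of these basis sequences. Testing (24) against the form domain shows that $z_j\to\xi_Au$ weakly. Testing it against $u'\in G$ gives $\langle\xi_{A_j}u',z_j\rangle=\gamma_j\langle u',u_j\rangle$. In the limit,
$$\xi_A^*\xi_A=\gamma P .$$

By Lemma 1, $\|\xi_A-\xi_f\|\le c\|\varphi\|$, and also $\|\xi_f\|^2\le K$. For $\|\varphi\|\le1$ it follows that
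$$\|s\cdot\hat Cs-(s\cdot Cs)P\|\le c\|\varphi\|,$$
where $c$ depends only on $K$ and $n$. Neither the left side nor $\mathcal S_{K,d}$ depends on $\varphi$, and $\|\varphi\|$ can be made arbitrarily small. So the left side vanishes, and polarization in $s$ completes the proof. ∎

Lemmas 3–5 show that, for almost every $V$, the matrix $C$ is positive definite and
$$t^2F(t)\to|Cs|^2,\qquad 2\int\frac{\mu(d\omega)}\omega=2\operatorname{Tr}\rho\,\xi_f^*\xi_f=s\cdot Cs .$$
Karamata's Tauberian theorem [15] converts the first relation into
$$\mu([0,\omega])\sim\tfrac12|Cs|^2\omega^2\qquad(\omega\to0).\tag{25}$$
This is the Korringa–Shiba relation, integrated over real frequencies. By (6),
$$\frac{g(z)}{-iz}-s\cdot Cs=\int\frac{2z^2\,\mu(d\omega)}{\omega(\omega^2-z^2)} .$$

The range $\omega>1$ contributes $O(z^2)$. In the rest, rescale $\omega$ by $|z|$. In a sector, the bound $\mu([0,\omega])\le c\omega^2$ controls both ends of the integral, and (25) gives
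$$|Cs|^2\int_0^\infty\frac{2z^2\,d\omega}{\omega^2-z^2}+o(z)=i\pi z|Cs|^2+o(z).$$
This proves (8), and with it the theorem. ∎

To summarize, we have obtained the zero-temperature admittance through second order in the frequency, at almost every voltage, for any finite interacting cavity attached to ideal, separately conserved channels. The input that replaces the Fermi-liquid hypothesis is a finite static capacitance, and concavity supplies it almost everywhere.

For one channel the statistical consequence is simple. Whatever the sample, if the voltage is drawn from a distribution with a density, then $R_q=h/2e^2$ with probability one. All fluctuations of the two coefficients in (1) are then carried by $C_\mu$, which is the voltage derivative of the reflection phase divided by $2\pi$. We have not determined how interactions change the distribution of $C_\mu$ found in Ref. [3], and the proof does not cover cavities that mix several channels.
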